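# How many sub-subgroups can hierarchical heterogeneity analysis tolerate? A sharp threshold under Gaussian features

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical heterogeneity analysis, one type of features defines $K_1$ subgroups, and a second type refines them into at most $K_2$ sub-subgroups. We ask how fine the refinement can be before the subgroup-level coefficients can no longer be estimated. We consider centered Gaussian features of fixed dimension, Gaussian errors, and memberships independent of the features. The subgroups are fixed and known in number, with bounded, separated coefficients and non-vanishing proportions. The sizes and coefficients of the sub-subgroups are unrestricted. When there are at least $4K_1$ features of the second type, we prove that uniformly consistent estimation from $n$ subjects is possible if and only if

$$K_2=o\left(n^{\frac12+\frac1{8K_1-4}}\big/\sqrt{\log n}\right).$$

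The exponent is $3/4$ for one subgroup and $7/12$ for two. Under the same conditions, the minimax rate is determined up to constants in a polynomial range below the threshold, and up to a factor $\sqrt{\log(2K_2)}$ for all $K_2$.

**KEYWORDS** hierarchy, incidental parameters, minimax rate, mixture of regressions, supervised heterogeneity analysis

## 1 | INTRODUCTION

The heterogeneity of a disease can be described at more than one resolution. Ren et al. (2021) formalize this for histopathological images, building on the penalized fusion of Ma and Huang (2017). In their model, a few interpretable features (Type 1) have subgroup-specific effects. Automatically extracted features (Type 2) have effects that vary further across nested sub-subgroups. The rough level carries the biological interpretation, while the fine level may contain many groups.

This leads to the question studied here: *how fine can the second level be before the first is lost?* With known memberships the answer is simple. Each sub-subgroup uses up a fixed number of degrees of freedom, so least squares estimates the Type 1 coefficients at the root-$n$ rate even when $K_2$ is a small multiple of $n$. This holds whatever the Type 2 coefficients are. With unknown memberships, we face an incidental parameter problem (Neyman and Scott, 1948) whose strata are hidden.

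Several lines of work are related. For example, Theorem 1 of Ren et al. (2021) allows $K_2$ to diverge, but its condition on the smallest sub-subgroup forces $K_2=o\{(n/\log n)^{1/3}\}$. Its error bound, which covers both types of coefficients, is at best of order $K_2^{3/2}\sqrt{\log n/n}$ and concerns a local minimizer that is shown to exist. As another example, d'Orsi et al. (2021) obtain optimal rates for a single regression when most responses are corrupted independently of the design. Suppose that $K_1=1$ and that the Type 2 coefficient of the largest sub-subgroup is disclosed. Treating the other subjects as outliers then guarantees an error of order $K_2/\sqrt n$, which is informative only for $K_2=o(\sqrt n)$.

The theory of finite mixtures, including recent work on separation, mainly concerns the whole mixing distribution or its order (Heinrich and Kahn, 2018; Wu and Yang, 2020; Do et al., 2025; Gassiat and Naulet, 2026; Nguyen et al., 2026). Algorithms for mixtures of many regressions likewise aim at all components (Chen et al., 2020; Diakonikolas and Kane, 2020). Kitamura and Laage (2018) identify mixtures of regressions with nonparametric component errors, which can absorb a fine structure. To our knowledge, none of these studies determines how many hidden sub-subgroups can be tolerated.

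This study makes three contributions under the Gaussian model of Section 2. First, we construct an estimator of the subgroup-level coefficients that remains consistent for $K_2$ polynomially larger than $\sqrt n$, without any restriction on the Type 2 coefficients. Second, with at least $4K_1$ Type 2 features, we prove that no estimator tolerates a larger order of $K_2$, including the logarithmic factor. Third, under the same condition, we show that the minimax rate has two regimes, and that the second one determines the threshold.

## 2 | METHODS

We observe $n$ independent copies of $(y,x,z)$, where $x\in\mathbb R^q$ and $z\in\mathbb R^p$ are the Type 1 and Type 2 features. A subject belongs to sub-subgroup $t$ with probability $w_t$, and this membership is not observed. The indices $t$ are partitioned into sets $\mathcal H_1,\dots,\mathcal H_{K_1}$, one for each subgroup. A subject in sub-subgroup $t\in\mathcal H_k$ follows

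$$y=x^\top\alpha_k+z^\top\delta_t+\epsilon. \tag{2.1}$$

This is the model of Ren et al. (2021) with subjects sampled from a population. We assume the following.

**Condition 1.** The membership, the features $(x,z)\sim N(0,I_{q+p})$, and the error $\epsilon\sim N(0,1)$ are independent.

**Condition 2.** For all $k$ and all $k'\ne k$, we have $\|\alpha_k\|\le M$, $\|\alpha_k-\alpha_{k'}\|\ge b$, and $\sum_{t\in\mathcal H_k}w_t\ge\pi_{\min}$. Here $b>0$, $M\ge2K_1b$, and $0<\pi_{\min}<1/K_1$.

**Condition 3.** There are at most $K_2$ sub-subgroups, and their coefficients $\delta_t$ are distinct.

The quantities $p,q,K_1,M,b,\pi_{\min}$ are fixed and known. The bound $K_2\ge K_1$ is known and may depend on $n$. Denote this class of models by $\mathcal M(K_2)$. The target is $A=\{\alpha_1,\dots,\alpha_{K_1}\}$, with loss

$$L(\widehat A,A)=\min_{\text{permutations }\tau}\ \max_k\|\widehat\alpha_{\tau(k)}-\alpha_k\|.$$

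Throughout, we write

$$r=2K_1-1,\qquad R_n=\frac{K_2^2\log n}{n}.$$

### 2.1 | Localized moment estimation

Let $\phi$ be the standard normal density, $\phi^{(l)}$ its $l$th derivative, and $\phi^{(-1)}$ its distribution function. For a multi-index $\nu$, let $H_\nu(x)$ be the corresponding product of probabilists' Hermite polynomials. Put $v(\alpha)=(\alpha^\nu)_{|\nu|\le r}$. For an integer $m\ge K_1-1$ and a trial Type 2 coefficient $\gamma\in\mathbb R^p$, define

$$\Psi_m(\gamma)=\left(H_\nu(x)\,\frac{\phi^{(2m-|\nu|)}(y-z^\top\gamma)}{\phi^{(2m)}(0)}\right)_{|\nu|\le r}.$$

Lemma 1 in the Supporting Information shows that

$$\mathrm E\Psi_m(\gamma)=\sum_{k=1}^{K_1}V_{m,k}(\gamma)\,v(\alpha_k),\qquad
V_{m,k}(\gamma)=\sum_{t\in\mathcal H_k}\frac{w_t}{(2+\|\alpha_k\|^2+\|\delta_t-\gamma\|^2)^{m+1/2}}. \tag{2.2}$$

The entry with $\nu=0$ is defined for every $m\ge0$ and has mean $V_m(\gamma)=\sum_kV_{m,k}(\gamma)$.

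Set $m_1=K_1-1$, $m_2=p+r$, and $\kappa=\pi_{\min}(3+M^2)^{-m_2-1/2}/4$. Let $\kappa_0>0$ be a sufficiently small constant. Split the sample into three parts of nearly equal size.

**Step 1 (Candidates).** For every set of $p$ subjects in the first part, solve the $p$ equations $z_i^\top\gamma=y_i$. Let $\Gamma$ consist of these solutions and the origin.

**Step 2 (Screening).** Estimate $V_0$ and $V_{m_2}$ by averages over the second part. Retain $\gamma\in\Gamma$ if

$$\widehat V_0(\gamma)\le\kappa_0/R_n\qquad\text{and}\qquad\widehat V_{m_2}(\gamma)\ge\kappa/K_2.$$

Let $S$ be a maximal subset of the retained candidates with pairwise distances at least one.

**Step 3 (Fitting).** Let $\widehat T(\gamma)$ and $\widehat U$ be the averages of $\Psi_{m_1}(\gamma)$ and $\sum_{\gamma\in S}\Psi_{m_2}(\gamma)$ over the third part. Write $\mathcal E(A')=\operatorname{span}\{v(\alpha):\alpha\in A'\}$. The estimate $\widehat A$ minimizes

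$$Q(A')=\max\left\{\frac{\operatorname{dist}(\widehat U,\mathcal E(A'))}{\sqrt{1+|S|}},\ \max_{\gamma\in\Gamma}\operatorname{dist}(\widehat T(\gamma),\mathcal E(A'))\right\}$$

over all $K_1$-point subsets of the grid $n^{-1}\mathbb Z^q$ with norms at most $2M$ and pairwise distances at least $b/2$.

**Rationale** By (2.2), every trial value $\gamma$ yields the moments of a positive measure supported on $A$. The fine structure changes only the weights of this measure. It therefore suffices to find, for each subgroup, a statistic that gives it enough weight.

The quantity $V_0(\delta_t)$ measures how crowded the regression plane of sub-subgroup $t$ is. If $V_0(\delta_t)\lesssim1/R_n$, a sub-subgroup of proportion $1/K_2$ stands out from the background. Step 2 finds such sub-subgroups, and $\widehat U$ pools them. If instead much of a subgroup is crowded, then some $\widehat T(\gamma)$ gives that subgroup a weight of order at least $R_n^{-r}$. Thus the crowding that hides individual sub-subgroups makes their aggregate informative.

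Several ingredients are borrowed. Exact fits to small subsets go back at least to Fischler and Bolles (1981). The quantities $V_m$ are the Fourier moments of residuals used by Chen et al. (2020). Hermite moments for regression mixtures appear in Sedghi et al. (2016). Recovering $K_1$ atoms from $2K_1-1$ moments is classical (Lindsay, 1989; Wu and Yang, 2020).

### 2.2 | Statistical properties

**Theorem 1.** *Suppose that Conditions 1–3 hold. Parts (1) and (2) hold for all sufficiently large $n$, uniformly in $K_2\ge K_1$, with constants that do not depend on $n$ or $K_2$.*

*(1) (Rate of convergence) For any $p\ge1$ and $\varepsilon>0$, there is a constant $C$ such that*

$$\sup_{\mathcal M(K_2)}\mathrm{pr}\left\{L(\widehat A,A)>C\left(\sqrt{\frac{K_2}{n}}+\frac{R_n^{\,r}}{\sqrt n}\right)\right\}\le\varepsilon.$$

*(2) (Minimax lower bound) If $p\ge4K_1$, there is a constant $c>0$ such that every estimator $\widetilde A$ satisfies*

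$$\sup_{\mathcal M(K_2)}\mathrm{pr}\left\{L(\widetilde A,A)\ge c\min\left(1,\ \sqrt{\frac{K_2}{n\log(2K_2)}}+\frac{R_n^{\,r}}{\sqrt n}\right)\right\}\ge\frac14.$$

*(3) (Threshold for consistency) If $p\ge4K_1$, an estimator that is consistent uniformly over $\mathcal M(K_2)$ exists if and only if*

$$K_2=o\left(n^{\frac12+\frac1{8K_1-4}}\big/\sqrt{\log n}\right).$$

The two bounds agree up to constants whenever $R_n^{2r}\ge K_2$. Otherwise they differ by a factor of order at most $\sqrt{\log(2K_2)}$. Table 1 lists the first few cases. All proofs are given in the Supporting Information.

**TABLE 1** Critical orders of $K_2$ under Conditions 1–3

| $K_1$ | Required $p$ | Second term dominates from (up to logarithms) | Threshold for consistency |
|---|---|---|---|
| 1 | $\ge4$ | $n^{2/3}$ | $n^{3/4}/\sqrt{\log n}$ |
| 2 | $\ge8$ | $n^{6/11}$ | $n^{7/12}/\sqrt{\log n}$ |
| 3 | $\ge12$ | $n^{10/19}$ | $n^{11/20}/\sqrt{\log n}$ |

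The main difficulty is the second term of the lower bound. We draw the Type 2 coefficients at random on the scale $R_n$ and change the law of the Type 1 coefficient one sub-subgroup at a time. Outlying sub-subgroups receive small proportions so that they do not stand out.

The resulting failure is not caused by weak separation. At the threshold, $K_2^2R_n^{-4K_1}\to0$, so the smallest distance between the Type 2 coefficients in this construction diverges in probability.

### 2.3 | Computation

There are $O(n^p)$ candidates and $O(n^{qK_1})$ sets in the grid search, and $S$ can be built greedily. For fixed $p$, $q$, and $K_1$, the number of arithmetic operations and kernel evaluations is therefore polynomial in $n$. The degree is large. The estimator serves to establish attainability, and no numerical study is reported.

## 3 | ADDITIONAL EXPLORATION

The next result examines three aspects of the formulation. Each $O_p$ bound is uniform over the class concerned.

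**Proposition 1.** *Consider Conditions 1–3 with one of the following modifications.*

*(1) (Unknown covariance) Let the centered Gaussian features have an unknown covariance matrix, and let the Gaussian error have an unknown variance. Suppose that the eigenvalues and the variance lie in a known compact subinterval of $(0,\infty)$ containing one. Then Theorem 1 holds with a modified estimator.*

*(2) (Bounded Type 2 effects) If $\max_t\|\delta_t\|\le B_0$, then $L(\widehat A,A)=O_p\{(1+B_0)^r/\sqrt n\}$ for every $K_2$.*

*(3) (Few Type 2 features) If $p\le4K_1-3$, a modified estimator has error $O_p\big[\{(K_2+R_n^{p+1/2})/n\}^{1/2}\big]$. It is thus consistent beyond the threshold of Theorem 1.*

Part (1) allows the two types of features to be correlated, as is expected when they come from the same images. Part (2) shows that the threshold comes from requiring uniformity over large Type 2 effects, which costs nothing when memberships are known. Part (3) shows that the requirement $p\ge4K_1$ can be lowered by at most two.

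## 4 | DISCUSSION

We have determined how much hidden fine structure the rough level can tolerate when the features are Gaussian and $p\ge4K_1$. The answer lies strictly between $\sqrt n$ and $n$, and its exponent decreases to $1/2$ as the number of subgroups grows. The results concern the subgroup-level coefficients and make no claim about recovering individual memberships.

Several questions remain. We have not closed the logarithmic gap in the first term of the rate or found the threshold for $p<4K_1$. The centered Gaussian design is used in both bounds, so sub-subgroup-specific intercepts and feature-dependent memberships are not covered. A practical algorithm with the same guarantee would also be of interest.

## SUPPORTING INFORMATION

Write $K=K_2$ and $\langle u\rangle=(1+\|u\|^2)^{1/2}$. Positive constants $c,C$ depend only on the fixed quantities and may change from line to line.

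### A | Two lemmas

**Lemma 1.** *Identity (2.2) holds. Its entry with $\nu=0$ holds for every $m\ge0$.*

*Proof.* Condition on membership in $t\in\mathcal H_k$. Then $u=y-z^\top\gamma$ is $N(0,\tau^2)$ with $\tau^2=1+\|\alpha_k\|^2+\|\delta_t-\gamma\|^2$. Gaussian integration by parts in $x$ gives

$$\mathrm E\{H_\nu(x)\phi^{(2m-|\nu|)}(u)\}=\alpha_k^\nu\,\mathrm E\phi^{(2m)}(u).$$

The last expectation is the $2m$th derivative at zero of the $N(0,1+\tau^2)$ density, namely $(1+\tau^2)^{-m-1/2}\phi^{(2m)}(0)$. Now average over $t$. ∎

**Lemma 2.** *Let $A'$ be a set in the grid search, and let $W_1,\dots,W_{K_1}\ge0$. For every $k$,*

$$W_k\operatorname{dist}(\alpha_k,A')\le C\operatorname{dist}\Big(\sum_lW_lv(\alpha_l),\ \mathcal E(A')\Big).$$

*Proof.* Assume $\alpha_k\notin A'$. List the points of $A'$ and of $A\setminus\{\alpha_k\}$ as $a_1,\dots,a_r$, allowing repetitions. Set

$$P(u)=\prod_{i=1}^r\frac{(u-a_i)^\top(\alpha_k-a_i)}{\|\alpha_k-a_i\|}.$$

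The coefficient vector of $P$ has norm at most $C$ and is orthogonal to $\mathcal E(A')$. Its inner product with $\sum_lW_lv(\alpha_l)$ is $W_k\prod_i\|\alpha_k-a_i\|$. One factor in this product equals $\operatorname{dist}(\alpha_k,A')$. By the separation of $A$ and of $A'$, all the others are at least $b/4$. ∎

### B | Proof of Theorem 1(1)

Since the points of $S$ are at least one apart, comparison with an integral gives

$$\sup_u\sum_{\gamma\in S}\langle u-\gamma\rangle^{-a}\le C\qquad\text{for each fixed }a>p. \tag{B.1}$$

Put $W_k=\sum_{\gamma\in S}V_{m_2,k}(\gamma)$. Then $\sum_kW_k\le C$ by (B.1).

**Step 1: Sampling error.** Condition on the first two parts of the sample. Let $U$ and $T(\gamma)$ be the means of $\widehat U$ and $\widehat T(\gamma)$.

The density of $y$ given $(x,z)$ is bounded by $\phi(0)$. With $l=2m_2-|\nu|\ge p$, Plancherel's identity and (B.1) give

$$\begin{aligned}
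\mathrm E\Big\{H_\nu(x)\sum_{\gamma\in S}\phi^{(l)}(y-z^\top\gamma)\Big\}^2
&\le C\,\mathrm E_z\int\Big\{\sum_{\gamma\in S}\phi^{(l)}(u-z^\top\gamma)\Big\}^2du\\
&\le C\sum_{\gamma,\gamma'\in S}\int\xi^{2l}e^{-\xi^2(1+\|\gamma-\gamma'\|^2/2)}d\xi\\
&\le C\sum_{\gamma,\gamma'\in S}\langle\gamma-\gamma'\rangle^{-2l-1}\le C|S|.
\end{aligned}$$

Hence $\mathrm E\|\widehat U-U\|^2\le C|S|/n$.

For $l\ge-1$, write $\phi^{(l)}(u)=\int\phi^{(l+1)}(s)1(u\ge s)\,ds$, where $\phi^{(l+1)}$ is integrable. The functions $H_\nu(x)1(y-z^\top\gamma\ge s)$ form a VC-subgraph class of fixed index with envelope $|H_\nu(x)|$. For such a class, the expected supremum of the centered empirical means is at most $Cn^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Integrating over $s$ gives

$$\mathrm E\max_{\gamma\in\Gamma}\|\widehat T(\gamma)-T(\gamma)\|\le Cn^{-1/2}.$$

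Let $A^\circ$ be $A$ rounded to the grid. It belongs to the search for large $n$. By (2.2), the vectors $U$ and $T(\gamma)$ are within $C/n$ of $\mathcal E(A^\circ)$. Thus $Q(\widehat A)\le Q(A^\circ)=O_p(n^{-1/2})$. The triangle inequality and Lemma 2 yield, for every $k$,

$$\operatorname{dist}(\alpha_k,\widehat A)\cdot\max\left\{\frac{W_k}{\sqrt{1+|S|}},\ \max_{\gamma\in\Gamma}V_{m_1,k}(\gamma)\right\}=O_p(n^{-1/2}). \tag{B.2}$$

This holds uniformly over $K$ and $\mathcal M(K)$. Moreover,

$$L(\widehat A,A)\le C\max_k\operatorname{dist}(\alpha_k,\widehat A). \tag{B.3}$$

Indeed, if the maximum is below $b/2$, nearest points define a bijection. Otherwise use $L\le3M$.

It remains to bound the maximum in (B.2) from below. We may assume $K\le n^{5/6}$, since otherwise the claimed rate exceeds one.

**Step 2: Candidates.** Call $t$ *heavy* if $w_t\ge\pi_{\min}/(2K)$. The heavy indices in each $\mathcal H_k$ have total weight at least $\pi_{\min}/2$.

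A set of $p$ subjects from $t\in\mathcal H_k$ produces the candidate $\delta_t+Z^{-1}e$. Here $Z$ is a standard Gaussian $p\times p$ matrix, independent of $e\sim N(0,(1+\|\alpha_k\|^2)I_p)$. This candidate is within distance one of $\delta_t$ with probability at least $c$.

A heavy sub-subgroup has expected size at least $cn^{1/6}$ in the first part. Divide its members into disjoint sets of size $p$ and apply the binomial tail bound. With probability at least $1-CKe^{-cn^{1/6}}$, every heavy $t$ then has a candidate $\gamma_t\in\Gamma$ with $\|\gamma_t-\delta_t\|\le1$. Such a candidate satisfies $V_{m_2}(\gamma_t)\ge2\kappa/K$.

**Step 3: Screening.** The screening kernels are bounded and satisfy $(\phi^{(2m)})^2\le C\phi$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$|\widehat V_m(\gamma)-V_m(\gamma)|\le C\left\{\sqrt{\frac{V_0(\gamma)\log n}{n}}+\frac{\log n}{n}\right\}$$

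for all $\gamma\in\Gamma$ and $m\in\{0,m_2\}$. We work on this event and that of Step 2.

In particular, each of $V_0,\widehat V_0$ is at most twice the other plus $C\log n/n$. Also, $\log n/n$ is both $o(1/R_n)$ and $o(1/K)$. For small $\kappa_0$ and large $n$, it follows that at every candidate

$$V_0\le\frac{\kappa_0}{3R_n}\ \Longrightarrow\ \widehat V_0\le\frac{\kappa_0}{R_n}\ \Longrightarrow\ V_0\le\frac{3\kappa_0}{R_n}\ \Longrightarrow\ |\widehat V_{m_2}-V_{m_2}|\le\frac{\kappa}{2K}. \tag{B.4}$$

Every retained candidate therefore has $V_{m_2}\ge\kappa/(2K)$. Since $\sum_kW_k\le C$, we obtain $|S|\le CK$.

Call a heavy $t$ *visible* if $V_0(\gamma_t)\le\kappa_0/(3R_n)$. By (B.4), its candidate is retained, so $\delta_t$ is within distance two of $S$.

**Step 4: The two cases.** Fix $k$. If the visible indices in $\mathcal H_k$ have total weight at least $\pi_{\min}/4$, then $W_k\ge c$. In this case (B.2) gives $\operatorname{dist}(\alpha_k,\widehat A)=O_p(\sqrt{K/n})$.

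Otherwise, the set $J\subset\mathcal H_k$ of heavy indices that are not visible has weight at least $\pi_{\min}/4$. Each $t\in J$ satisfies $\sum_sw_s\langle\delta_s-\delta_t\rangle^{-1}\ge c/R_n$. Multiply by $w_t$, sum over $J$, and exchange the sums. Since $\sum_sw_s=1$, some index $s$ satisfies

$$\sum_{t\in J}w_t\langle\delta_t-\delta_s\rangle^{-1}\ge c/R_n.$$

Choose $t_0\in J$ with $\delta_{t_0}$ nearest to $\delta_s$. Then $\|\delta_t-\gamma_{t_0}\|\le2\|\delta_t-\delta_s\|+1$ for all $t\in J$. As $2m_1+1=r$, Jensen's inequality gives

$$V_{m_1,k}(\gamma_{t_0})\ge c\sum_{t\in J}w_t\langle\delta_t-\delta_s\rangle^{-r}\ge cR_n^{-r}.$$

Now (B.2) gives $\operatorname{dist}(\alpha_k,\widehat A)=O_p(R_n^r/\sqrt n)$. Together with (B.3), this completes the proof. ∎

### C | Proof of Theorem 1(2): the first term

**Lemma 3.** *For an integer $N\ge1$ and $a>0$, let $\tau_i=(N-|i|)_+/N^2$ and $f_a(u)=\sum_{i\in\mathbb Z}\tau_i\phi(u-ai)$. Then*

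$$I(f_a):=\int\frac{(f_a')^2}{f_a}\le C\min\{1,(Na)^{-3/2}\}+Ce^{-2/a^2}.$$

*Proof.* The Cauchy–Schwarz inequality gives

$$f_a'(u)^2/f_a(u)\le\sum_i\tau_i(u-ai)^2\phi(u-ai). \tag{C.1}$$

Thus $I(f_a)\le1$, and we may assume $a\le1$ and $D=Na\ge4$. Let $g(u)=(D-|u|)_+/D^2$, so that $\tau_i=ag(ai)$. Write

$$f_a'(u)=a\sum_i\{g(ai)-g(u)\}\phi'(u-ai)+g(u)\,a\sum_i\phi'(u-ai).$$

The first term is $O(D^{-2})$ because $g$ is $D^{-2}$-Lipschitz. By Poisson summation, the absolute value of the second is at most

$$g(u)\sum_{l\ne0}\frac{2\pi|l|}{a}e^{-2\pi^2l^2/a^2}\le Cg(u)e^{-1/a^2}.$$

For $|u|\le D-2$, the terms with $|u-ai|\le1$ show that $f_a(u)\ge cg(u)$. This region therefore contributes at most $CD^{-2}\log D+Ce^{-2/a^2}$. By (C.1), the remaining region contributes at most $C\sum_i\tau_ie^{-(D-a|i|)}\le CD^{-2}$. ∎

Take $N=\lfloor(K/K_1+1)/2\rfloor$ and $h=1/\log(2N)$. Let $e_1$ denote a first coordinate vector, and put $a_k=2b(k-1)$. Give each subgroup probability $1/K_1$. Within each subgroup, let the Type 2 coefficient equal $hi\,e_1$ with probability $\tau_i$. This uses $K_1(2N-1)\le K$ sub-subgroups.

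Compare $\alpha_k=a_ke_1$ with $\alpha_k=(a_k+\eta)e_1$, where $0<\eta\le b/2$. The loss between these two sets is $\eta$. The squared Hellinger distance between $f_a$ and its shift by $u$ is at most $u^2I(f_a)/4$. By convexity, the squared Hellinger distance between the two models is at most

$$\frac{\eta^2}{4}\,\mathrm E I(f_{h|z_1|})\le C\eta^2\left(\frac1{Nh}+e^{-2/h}\right)\le\frac{C\eta^2\log(2K)}{K}.$$

Here we used $\mathrm E\exp\{-2/(h^2z_1^2)\}=e^{-2/h}$.

Choose $\eta=c\min[1,\{K/(n\log(2K))\}^{1/2}]$ with $c$ small. The total variation distance between the laws of the two samples is then at most $1/4$. A sufficiently small perturbation makes the Type 2 coefficients distinct and keeps this distance below $1/3$. By Le Cam's two-point argument, every estimator has loss at least $\eta/2$ with probability at least $1/3$ under one of the models.

### D | Proof of Theorem 1(2): the second term

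We now prove a lower bound of order $\min(1,R_n^r/\sqrt n)$. Together with Section C, this proves part (2).

If $R_n<n^{1/(5r)}$, then either $R_n\le1$ or $K>\sqrt{n/\log n}$. In both cases $R_n^{2r}\le CK/\log(2K)$, so Section C suffices. If $R_n^r>\sqrt n$, reduce $K$ to the largest integer for which $R_n^r\le\sqrt n$. This shrinks the model class and leaves $R_n^r\ge\sqrt n/2$. We may therefore assume

$$n^{1/(5r)}\le R_n\le n^{1/(2r)},\qquad\text{and hence}\qquad K/R_n\ge n^{1/4}/\log n. \tag{D.1}$$

By setting unused coefficients to zero, we may also take $q=1$ and $p=4K_1=2r+2$.

**Step 1: Two laws for the Type 1 coefficient.** We use moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020). Consider the map

$$(\pi_k,a_k)_{k\le K_1}\longmapsto\Big(\sum_k\pi_ka_k^l\Big)_{l=0}^r$$

at $\pi_k=1/K_1$ and $a_k=2b(k-1)$. Up to column scaling, its Jacobian is a confluent Vandermonde matrix and is invertible. Hence there is a smooth path of probability measures $\mu_\eta$, with weights $\pi_k(\eta)$ and atoms $a_k(\eta)$, whose moments of order below $r$ are constant and whose $r$th moment increases by $\eta$.

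Some $a_k'(0)$ is nonzero. Otherwise the moment equations of orders $0,\dots,K_1-1$ would force every $\pi_k'(0)$ to vanish, and the $r$th moment would have derivative zero. For sufficiently small $\eta$, therefore,

$$c\eta\le\max_k|a_k(\eta)-a_k|\le\min(b/2,1/3),$$

and all weights are at least $(\pi_{\min}+1/K_1)/2$.

Write $\Delta F=\int F(\beta)\,d(\mu_\eta-\mu_0)(\beta)$. Let $\mathcal J$ be the union of the segments joining $a_k$ to $a_k(\eta)$. Suppose that $F$ is smooth in $\beta$ and also depends on other variables. For any $L^2$ norm in those variables,

$$\|\Delta F\|\le C\eta\sup_{\beta\in\mathcal J}\big(\|F\|+\|\partial_\beta F\|\big),\qquad
\|\Delta F\|\le C\eta\sup_{|\beta|\le M}\|\partial_\beta^rF\|. \tag{D.2}$$

The first bound follows from Minkowski's inequality and

$$\Delta F=\sum_k\{\pi_k(\eta)-\pi_k(0)\}F(a_k)+\sum_k\pi_k(\eta)\int_{a_k}^{a_k(\eta)}\partial_\beta F\,d\beta.$$

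For the second, subtract the Taylor polynomial of degree $r-1$ at zero, which $\Delta$ annihilates, and apply the first bound to the integral remainder.

**Step 2: A random fine structure.** Put $R=\theta R_n$, where $\theta\in(0,1)$ is a small constant chosen in Step 6. Until then, constants do not depend on $\theta$, and $n$ is large enough that $R\ge2$.

Draw $\delta_1,\dots,\delta_K$ independently from $N(0,64R^2I_p)$. Let $\omega(\delta)$ be the density ratio of $N(0,R^2I_p)$ to this law. Then $0<\omega\le8^p$ and $\mathrm E\omega=1$. Independently, draw independent coefficients $\beta_1,\dots,\beta_K$, each from $\mu_0$ or $\mu_\eta$.

Given the coefficients, observe a Poisson process of points $(x,z,y)$ with intensity $\sum_tg_{\beta_t,\delta_t}$, where

$$g_{\beta,\delta}(x,z,y)=\frac{2n}{K}\,\omega(\delta)\,\phi(y-x\beta-z^\top\delta).$$

Intensities and integrals refer to the Gaussian law of $(x,z)$ times Lebesgue measure in $y$. Let $\mathbb P_t$ be the marginal law of the process when $\beta_1,\dots,\beta_t$ follow $\mu_\eta$ and the others follow $\mu_0$. As in Lindeberg's replacement method, we bound each distance $\mathrm{TV}(\mathbb P_{t-1},\mathbb P_t)$.

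Fix $t$, and let $B=\sum_{t'\ne t}g_{\beta_{t'},\delta_{t'}}$ be the background intensity. Among its indices, some $N\ge(K-1)/2$ share a law $\mu_*\in\{\mu_0,\mu_\eta\}$. Let $\bar B$ be the mean of the sum of these $N$ terms. Write $s=\langle Rz\rangle$, and let $\phi_s$ be the $N(0,s^2)$ density. Then

$$\bar B=\frac{2nN}{K}\int\phi_s(y-x\beta)\,d\mu_*(\beta)\ge cn\,\phi_s(y-xa)\quad\text{for every atom }a\text{ of }\mu_*. \tag{D.3}$$

**Step 3: The background is rarely small.** Let $\mathcal B=\{B<\bar B/2\}$. Fix a point $(x,z,y)$, and let $u$ be the minimum of $|y-xa|$ over the atoms of $\mu_*$. Put $X=\omega(\delta)\phi(y-x\beta-z^\top\delta)$ with $\beta\sim\mu_*$ and $\delta\sim N(0,64R^2I_p)$.

We have $\mathrm EX\ge c\phi_s(u)$. Also, $\mathrm E(X^2\mid\beta)$ is a constant times a centered normal density evaluated at $y-x\beta$, with variance

$$\tfrac12+\tfrac{64}{127}R^2\|z\|^2\in\left[\tfrac12s^2,\ \tfrac{64}{127}s^2\right].$$

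Consequently, $\mathrm EX^2/(\mathrm EX)^2\le Cs\exp\{u^2/(128s^2)\}$. Chernoff's method, with $e^{-v}\le1-v+v^2/2$ for $v\ge0$, gives

$$\mathrm{pr}\{(x,z,y)\in\mathcal B\}\le\exp\left\{-\frac{N(\mathrm EX)^2}{8\,\mathrm EX^2}\right\}.$$

If $\|z\|\le\log n$ and $u\le4s\sqrt{\log n}$, this is at most $\exp(-cn^{1/8}/\log^2n)$ by (D.1).

The mean intensity of sub-subgroup $t$ is $2n/K$ times the law of $(x,z,x\beta_t+s\zeta)$, where $\zeta$ is an independent standard normal variable. The coefficient $\beta_t$ is within $1/3$ of an atom of $\mu_*$, so $u\le|x|/3+s|\zeta|$. The two restrictions above therefore fail with probability $O(n^{-2})$.

Since $\mathcal B$ is independent of sub-subgroup $t$, the expected number of its points in $\mathcal B$ is $O\{1/(nK)\}$. Deleting these points changes each of $\mathbb P_{t-1}$ and $\mathbb P_t$ by $O\{1/(nK)\}$ in total variation.

**Step 4: One replacement.** Condition on all coefficients with index other than $t$. After the deletion, sub-subgroup $t$ has intensity $\tilde g=g_{\beta_t,\delta_t}1_{\mathcal B^c}$. Relative to the Poisson process with intensity $B$, the likelihood ratio is

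$$\mathcal L_{\tilde g}=e^{-\int\tilde g}\prod_{\text{points}}(1+\tilde g/B),\qquad\text{and}\qquad
\mathrm E_B(\mathcal L_{\tilde g}\mathcal L_{\tilde g'})=\exp\int\frac{\tilde g\tilde g'}{B}.$$

Average over $(\beta_t,\delta_t)$ under the two laws. Apply the Cauchy–Schwarz inequality, expand the exponential, and use $B\ge\bar B/2$ on $\mathcal B^c$. The squared $L^1$ distance between the two conditional laws is then at most

$$\Xi=\sum_{j\ge1}\frac{2^j}{j!}\int\frac{\big(\Delta\,\mathrm E_\delta\,g_{\beta,\delta}^{\otimes j}\big)^2}{\bar B^{\otimes j}}. \tag{D.4}$$

The expansion converges absolutely by the case $l=0$ of (D.5) below. Note that $\Xi$ does not depend on the conditioning.

For $j$ points $(x_i,z_i,y_i)$, let $\mathbf x,\mathbf y\in\mathbb R^j$ be the corresponding vectors. Let $Z$ have rows $z_i^\top$, and put $s_i=\langle Rz_i\rangle$. Gaussian integration gives

$$\mathrm E_\delta\,g_{\beta,\delta}^{\otimes j}=(2n/K)^j\,(\mathrm E\omega^j)\,F(\beta).$$

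Here $F(\beta)$ is the $N(\beta\mathbf x,\Sigma)$ density at $\mathbf y$, with

$$\Sigma=I_j+\rho_j^2ZZ^\top,\qquad\rho_j^2=\frac{64R^2}{63j+1}.$$

We have $R^2/j\le\rho_j^2\le R^2$. Since $ZZ^\top\preceq j\operatorname{diag}(\|z_i\|^2)$, we also have $\Sigma\preceq\frac{64}{63}\operatorname{diag}(s_i^2)$.

For fixed $Z$, define $\|G\|_Z^2=\mathrm E_{\mathbf x}\int G^2/\bar B^{\otimes j}\,d\mathbf y$. Suppose that $|\beta-a|\le\frac13\min_is_i$ for an atom $a$ of $\mu_*$. We claim that, for $0\le l\le r$,

$$\|\partial_\beta^lF\|_Z^2\le(C/n)^j(\operatorname{tr}\Sigma^{-1})^l(\det\Sigma)^{-1/2}\prod_is_i. \tag{D.5}$$

To see this, put $\psi=(\mathbf y-\beta\mathbf x)^\top\Sigma^{-1}(\mathbf y-\beta\mathbf x)$. The ratio $\partial_\beta^lF/F$ equals $(\mathbf x^\top\Sigma^{-1}\mathbf x)^{l/2}$ times the $l$th Hermite polynomial at a point of absolute value at most $\sqrt\psi$. Hence

$$(\partial_\beta^lF)^2\le C\|\mathbf x\|^{2l}(\operatorname{tr}\Sigma^{-1})^l(\det\Sigma)^{-1}e^{-7\psi/8}.$$

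By (D.3) and $(u+v)^2\le\frac32u^2+3v^2$,

$$\frac1{\bar B^{\otimes j}}\le(C/n)^j\Big(\prod_is_i\Big)\exp\left(\frac{16}{21}\psi+\frac16\|\mathbf x\|^2\right).$$

Since $7/8>16/21$, integration over $\mathbf y$ contributes $C^j(\det\Sigma)^{1/2}$. The expectation over $\mathbf x$ contributes $C^j$. This proves (D.5).

If $\min_is_i\ge6M$, then (D.5) applies to all $|\beta|\le M$, and we use the second bound in (D.2). Otherwise $\operatorname{tr}\Sigma^{-1}\ge\max_i1/\Sigma_{ii}\ge(6M)^{-2}$. In that case we use the first bound in (D.2), noting that (D.5) always applies on $\mathcal J$. Both cases give

$$\|\Delta F\|_Z^2\le\eta^2(C/n)^j(\operatorname{tr}\Sigma^{-1})^r(\det\Sigma)^{-1/2}\prod_is_i.$$

With $\lambda=n/K^2$, it follows that

$$\Xi\le\eta^2\sum_{j\ge1}\frac{(C\lambda)^j}{j!}\,\mathcal I_j,\qquad
\mathcal I_j=\mathrm E\Big\{(\operatorname{tr}\Sigma^{-1})^r(\det\Sigma)^{-1/2}\prod_is_i\Big\}. \tag{D.6}$$

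**Step 5: The expectation over $Z$.** We show that

$$\mathcal I_1\le CR^{-2r},\qquad\mathcal I_j\le C^jR^{j-p}\log R\quad(j\ge2). \tag{D.7}$$

Let $\sigma_i^2$ be the variance of the $i$th coordinate of a $N(0,\Sigma)$ vector given the preceding coordinates. Then $\det\Sigma=\prod_i\sigma_i^2$ and $(\Sigma^{-1})_{jj}=\sigma_j^{-2}$. By convexity and exchangeability,

$$\mathcal I_j\le j^r\,\mathrm E\Big(\sigma_j^{-2r}\prod_i\frac{s_i}{\sigma_i}\Big).$$

Let $D_i$ be the distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$. The least squares characterization of conditional variance gives $\sigma_i^2\ge1+R^2D_i^2/j$. Almost surely, $D_i=0$ for $i>p$. Removing the divisor $j$ therefore costs only a fixed power of $j$, and

$$\mathcal I_j\le C^j\,\mathrm E\Big(\langle RD_j\rangle^{-2r}\prod_i\frac{s_i}{\langle RD_i\rangle}\Big).$$

Given the preceding vectors, $D_i$ has the chi distribution with $d_i=(p-i+1)_+$ degrees of freedom. It is independent of the length $P_i$ of the projection of $z_i$ onto their span. Since $s_i\le R(1+D_i)(1+P_i)$, integration against the chi distribution gives

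$$\mathrm E\big(s_i\langle RD_i\rangle^{-a}\mid z_1,\dots,z_{i-1}\big)\le CR^{1-\min(a,d_i)}$$

for fixed $a\ge1$, with an additional factor $\log R$ when $a=d_i$.

Apply this successively, with $a=2r+1=p-1$ for $i=j$ and $a=1$ for $i<j$. The total exponent of $R$ is as follows.

- For $j=1$, it is $1-(2r+1)=-2r$.
- For $2\le j\le p$, it is $j-(j-1)-(p-j+1)=j-p$.
- For $j>p$, it is $j-p$.

A logarithm occurs only when $j=2$ or $j>p$, and then only once. This proves (D.7).

**Step 6: Conclusion.** By (D.6) and (D.7),

$$\Xi\le C\eta^2\big(\lambda R^{-2r}+R^{-2r-2}e^{C\lambda R}\log R\big).$$

Now $\lambda R=\theta\log n$. Choose $\theta$ so that $C\theta\le1/(6r)$. The ratio of the second term to the first is $n^{C\theta}\log R/(\theta R\log n)$, which tends to zero by (D.1). Summing over the $K$ replacements and including the deletions of Step 3 gives

$$\mathrm{TV}(\mathbb P_0,\mathbb P_K)\le CK\eta\sqrt\lambda\,R^{-r}+O(1/n)=C\eta\sqrt n\,R^{-r}+O(1/n).$$

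Take $\eta=cR_n^r/\sqrt n$ with $c$ small. Then Step 1 applies, and the distance is at most $1/4+o(1)$.

It remains to return to samples of size $n$. Given the coefficients and the number of points, the points are independent observations from (2.1). The weights are $w_t\propto\omega(\delta_t)$, and the subgroups are defined by the values of $\beta_t$. Since $\omega$ is bounded with mean one and $K\to\infty$, the total intensity is $2n\{1+o_p(1)\}$. Likewise, the subgroup probabilities differ from the weights of $\mu_0$ or $\mu_\eta$ by $o_p(1)$. Thus, under both $\mathbb P_0$ and $\mathbb P_K$, with probability tending to one the model lies in $\mathcal M(K)$ and there are at least $n$ points.

The loss between the supports of $\mu_0$ and $\mu_\eta$ is at least $c\eta$. Suppose that an estimator had loss below $c\eta/2$ with probability greater than $3/4$ throughout $\mathcal M(K)$. Apply it to $n$ points chosen in random order, and decide for the nearer support. The two error probabilities of this test would sum to at most $1/2+o(1)$. This is impossible, because their sum is at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_K)\ge3/4-o(1)$. ∎

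### E | Proofs of Theorem 1(3) and Proposition 1

*Theorem 1(3).* The stated condition is equivalent to $R_n^r/\sqrt n\to0$, and it implies $K/n\to0$. Sufficiency follows from part (1). If the condition fails, the lower bound in part (2) stays away from zero along a subsequence. ∎

*Proposition 1(1).* The lower bound persists because the class has been enlarged. An error variance $\sigma^2$ replaces $2$ by $1+\sigma^2$ in (2.2) and changes only the constants in Section B, including $\kappa$ and $\kappa_0$.

Use half of the subjects to compute the sample covariance $\widehat\Omega$ of the features. Put $G=\widehat\Omega_{xz}\widehat\Omega_{zz}^{-1}$ and $\Lambda=\widehat\Omega_{xx}-G\widehat\Omega_{zx}$. In the other half, set

$$x'=\Lambda^{-1/2}(x-Gz),\qquad z'=\widehat\Omega_{zz}^{-1/2}z.$$

Model (2.1) still holds, with coefficients $\Lambda^{1/2}\alpha_k$ and $\widehat\Omega_{zz}^{1/2}(\delta_t+G^\top\alpha_k)$. Section B does not use distinctness of the Type 2 coefficients.

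Condition on the first half. With probability at least $1-\varepsilon/2$, Condition 2 holds with new known constants, and the covariance $\Omega'$ of $(x',z')$ satisfies $\|\Omega'-I\|\le C_\varepsilon/\sqrt n$. Compare this model with the one that has identity covariance and the same conditional law of $y$. For $n'\le n$ subjects, the likelihood ratio has second moment

$$\det\{I-(\Omega'-I)^2\}^{-n'/2}\le C'_\varepsilon.$$

By the Cauchy–Schwarz inequality, a failure probability $\varepsilon'$ under identity covariance becomes at most $(C'_\varepsilon\varepsilon')^{1/2}$. Apply Theorem 1(1) with $\varepsilon'$ small enough, and multiply the estimates by $\Lambda^{-1/2}$. ∎

*Proposition 1(2).* The origin belongs to $\Gamma$, and $V_{m_1,k}(0)\ge c(1+B_0)^{-r}$. Apply (B.2) and (B.3). ∎

*Proposition 1(3).* In the screening step, also retain every candidate with $\widehat V_0>\kappa_0/R_n$. We may again assume $K\le n^{5/6}$, since otherwise the claimed rate exceeds one.

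By (B.4), $\gamma_t$ is now retained for every heavy $t$, so $W_k\ge c$ for all $k$. The additional candidates satisfy $V_0>\kappa_0/(3R_n)$. Jensen's inequality and (B.1) give

$$\sum_{\gamma\in S}V_0(\gamma)^{p+1/2}\le\sum_tw_t\sum_{\gamma\in S}\langle\delta_t-\gamma\rangle^{-p-1/2}\le C.$$

Hence $|S|\le C(K+R_n^{p+1/2})$, and the rate follows from (B.2) and (B.3). At the threshold of Theorem 1, $R_n\asymp n^{1/(2r)}$. Since $p\le4K_1-3$ implies $p+1/2<2r$, the rate tends to zero there and for $K$ larger by a sufficiently small power of $n$. ∎
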